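# Finite Termination of Incremental Hessian Estimation With Application to Zeroth-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The incremental estimator of Leventhal and Lewis learns a $d\times d$ Hessian from one directional curvature at a time, and stores nothing but its current estimate. It is normally driven by random directions, along which it converges linearly. We ask how soon it can become exact if the directions are designed. We prove that at least $d(d+2)/2$ directions are necessary, and that a sequence of this length works if and only if it lists a complete set of real mutually unbiased bases. In most dimensions not even three such bases exist. Nevertheless, in every dimension we construct $d/2+O(d^{0.68})$ orthonormal bases after which the estimator is exact. With one random rotation, the same bases reach relative root-mean-square error $\epsilon$ using $(1-\epsilon^2)d^2/2+O(d^{1.68})$ directions. No estimator based on directional curvatures can improve the leading term, while independent random bases need at least $d^2\ln(1/\epsilon)$ directions. We then turn to zeroth-order federated learning with one basis per iteration. The designed bases asymptotically halve the mean squared error in tracking a random-walk Hessian, which is the best that any filter can do.

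**INDEX TERMS** Estimation, federated learning, finite difference methods, Kaczmarz method, mutually unbiased bases.

## I. INTRODUCTION

When a function is known only through its values, its curvature along a direction can be read from three collinear evaluations. The estimator of Leventhal and Lewis [1] assembles such readings into a Hessian. After each of them it makes the smallest correction, in Frobenius norm, that fits the new value. Maritan, Schenato and Dey [2] build a federated cubic Newton method on this estimator. They group the directions into random orthonormal bases, so that the same evaluations also give the gradient.

Since old readings are discarded, each correction may spoil the previous ones. For this reason the estimator is regarded as a cheap approximation, to be replaced by an entry-wise formula when accuracy matters. This view rests on random directions, and leaves three questions open. *(i)* How many directions does the estimator need to become exact? *(ii)* Can they be grouped into orthonormal bases at little extra cost? *(iii)* Does aiming at exactness harm the intermediate estimates?

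We show that in every dimension the estimator can finish almost as soon as the number of readings reaches the number of unknowns. It can do so along orthonormal bases, and it stays nearly optimal along the way.

### A. PRELIMINARIES AND RELATED WORK

*Incremental Hessian estimation:* *(i)* For independent uniform directions, [1] proves that each update multiplies the mean squared error by at most $1-2/(d(d+2))$. *(ii)* Reference [3] interprets the update as a line search in matrix space and refines its analysis. *(iii)* Reference [4] introduces independent random bases and a federated implementation. *(iv)* Reference [2] includes the finite-difference error, and prescribes $O(d^2\log(\sqrt d/\epsilon\delta))$ directions for error $\epsilon$ with probability $1-\delta$. These convergence guarantees require unboundedly many updates as $\epsilon\to0$.

*Other Hessian estimators:* Entry-wise stencils [5] recover a Hessian from $d(d+1)/2$ curvatures. Least-change interpolation [6] can use general sample sets, but must store them and solve the associated linear systems. Our question is how much is lost by using the plain incremental update instead.

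*Exactness of projection methods:* The update is Kaczmarz's method with rank-one symmetric matrices as rows. Sequences along which that method recovers every vector were characterized through tight frames in [7], and [8] shows that such a sequence is a Riesz basis only if it is orthonormal. In our setting this excludes only the length $d(d+1)/2$. The closest earlier result is in quantum tomography: [9] observes that the Hermitian version of the update converges in one pass along mutually unbiased bases. The "if" part of our Theorem 1 is the real form of that observation. To our knowledge, the lower bound, the converse and the construction for arbitrary $d$ are new.

*Real mutually unbiased bases:* Two orthonormal bases of $\mathbb R^d$ are *unbiased* if $(u^Tv)^2=1/d$ for every $u$ in the first and $v$ in the second. At most $d/2+1$ bases can be pairwise unbiased, and a set of this size is called *complete*. Complete sets exist for $d=2$ and for every power of four [10], [11]. They do not exist unless $d\in\{2,4\}$ or $d$ is sixteen times a square [12]. Exactly or approximately unbiased bases have been built by placing orthogonal matrices on the blocks of a resolvable design [13], [14]. We borrow this device, together with the truncation of finite geometries used for covering designs [15].

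### B. CONTRIBUTION AND ORGANIZATION

Our results fall into two groups.

1) We show that the least number $r^\star(d)$ of directions that makes the estimator exact satisfies
$$\frac{d(d+2)}2\le r^\star(d)\le \frac{d^2}{2}+O\big(d^{99/59}\big),$$
and we characterize equality on the left. We also find, to leading order, the number of directions needed for every intermediate accuracy.

2) In the federated protocol of [2], [4], we show that the incremental update tracks a random-walk Hessian with asymptotically the least possible error. For powers of four it is exactly optimal.

Sections II and III present the two groups, and Section IV evaluates the bounds in specific dimensions. The longer proofs are in the appendices.

## II. EXACT INCREMENTAL HESSIAN ESTIMATION

*Notation:* Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and "basis" means orthonormal basis. The space $\mathcal S$ of symmetric $d\times d$ matrices has inner product $\langle X,Y\rangle=\mathrm{Tr}(XY)$, norm $\|\cdot\|_F$ and dimension $N=d(d+1)/2$. Its traceless subspace $\mathcal S_0$ has dimension $N-1=(d-1)(d+2)/2$. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm of a linear map.

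Let $A=\nabla^2f(x)$. Given $H^0\in\mathcal S$, unit vectors $u_j$ and curvatures $b_j=u_j^TAu_j$, the estimator is
$$H^j=H^{j-1}+\big(b_j-u_j^TH^{j-1}u_j\big)u_ju_j^T. \tag{1}$$
The error $E^j=H^j-A$ obeys
$$E^j=P_{u_j}E^{j-1},\qquad P_uS=S-(u^TSu)uu^T, \tag{2}$$
where $P_u$ is the orthogonal projection with kernel $\mathbb Ruu^T$.

A *round* consists of $d$ updates along a basis $U$. Let $\mathcal D(U)$ be the $(d-1)$-dimensional space of traceless matrices that are diagonal in $U$. Since $\langle uu^T,vv^T\rangle=(u^Tv)^2$, a round applies to the error the orthogonal projection $P_U$ with kernel $\mathbb RI_d\oplus\mathcal D(U)$.

### A. THE SHORTEST EXACT SCHEDULE

*Definition 1 (Exact schedule):* A *schedule* is a sequence of unit vectors $u_1,\dots,u_r$ fixed in advance. It is *exact* if $H^r=A$ for all $A,H^0\in\mathcal S$, that is, if $P_{u_r}\cdots P_{u_1}=0$. The least length of an exact schedule is $r^\star(d)$.

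For example, the vectors $e_i$ followed by all pairs $(e_i\pm e_j)/\sqrt2$, $i<j$, form an exact schedule of length $d^2$. This is about twice the number of unknowns. The next theorem shows that some redundancy is unavoidable.

**Theorem 1 (Lower bound and equality case):** Every exact schedule has length at least $d(d+2)/2$. A schedule of precisely this length is exact if and only if its consecutive groups of $d$ vectors form a complete set of mutually unbiased bases.

The theorem assumes no orthogonality: the grouping into bases is forced by minimality. By [10]–[12], $r^\star(d)=d(d+2)/2$ for $d=2$ and for every power of four. The inequality is strict unless $d\in\{2,4\}$ or $d$ is sixteen times a square.

*Remark 1 (Hermitian matrices):* The same proof, with $N=d^2$, applies over $\mathbb C$. It gives the bound $d(d+1)$, with equality only for $d+1$ mutually unbiased bases. This is a converse to the one-pass property in [9].

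### B. NEAR-OPTIMAL SCHEDULES IN EVERY DIMENSION

To handle arbitrary $d$, we run small complete sets in parallel on disjoint groups of coordinates.

Let $q$ be $2$ or a power of four with $q\ge4$. Fix a complete set $K_0,\dots,K_{q/2}$ in $\mathbb R^q$, rotated so that $K_0$ is the canonical basis. Take pairwise disjoint $q$-element subsets of $[d]$, called *blocks*. The *stage* on these blocks consists of $q/2$ rounds. Its $\ell$-th basis contains a copy of $K_\ell$ on each block, together with the vectors $e_i$ for the indices outside all blocks. We also regard one round along the canonical basis as a stage, with no blocks.

*Lemma 1 (Covering implies exactness):* Consider a finite family of stages that includes the canonical round. If every pair of distinct indices lies in a block of some stage, then the stages, executed in any order, form an exact schedule.

A stage spends $q/2$ rounds to pair each index with $q-1$ others, so large blocks are about twice as efficient as blocks of size two. However, the block size must be exactly a power of four, and almost every index must be active in almost every round. Algorithm 1 meets both requirements. It uses lines over a finite field, discards a few of them to fill up the others, and spreads the discarded lines evenly over the indices.

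---

**Algorithm 1:** Construction of an exact schedule.

*Input:* a power of four $q\ge4$ and a prime power $p\ge q$, with $q\le d\le qp$.

1. Set $m=\lfloor d/q\rfloor$ and $h=p-m$. Choose $X,\Gamma\subseteq\mathbb F_p$ with $|X|=q$ and $|\Gamma|=h$.
2. Identify $[d]$ with any $d$-element subset $\Omega$ of $X\times\mathbb F_p$.
3. For $a,c\in\mathbb F_p$ let $L_{a,c}=\{(y,z)\in\Omega:z=ay+c\}$. Discard this line if $c-a^2\in\Gamma$.
4. For each slope $a$, enlarge its $m$ remaining lines to disjoint $q$-element subsets of $\Omega$, and form the stage on these blocks.
5. Split the pairs not yet covered into matchings, using Vizing's edge coloring. Each matching gives a stage with blocks of size two.
6. Output the canonical round, followed by all these stages.

---

We say that an infinite sequence of bases has *horizon* $W$ if any $W$ consecutive bases form an exact schedule.

*Lemma 2 (Length of the construction):* Algorithm 1 returns an exact schedule of
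$$R\le 1+\frac{p(q+2)}2+2h(q-1) \tag{3}$$
rounds. Its periodic repetition has a horizon $W\le d/2+2p+3hq$.

Choosing $q$ and $p$ gives our main result.

**Theorem 2 (Finite termination in every dimension):** For every $d$ there is an explicit periodic sequence of bases with horizon
$$W(d)\le \frac d2+C\,d^{40/59},$$
where $C$ is an absolute constant. In particular, $r^\star(d)=d^2/2+O(d^{99/59})$. Moreover, one can take

- $W(d)=d/2+1$ if $d$ is a power of four;
- $W(d)\le d/2+O(\sqrt d)$ if $d$ is a power of two;
- $W(d)\le d/2+O(d^{0.52})$ for a set of dimensions of density one.

### C. EARLY STOPPING AND INEXACT CURVATURES

An incremental estimator should also be useful when it is interrupted. We measure an estimate $H$ by its worst-case relative risk
$$\rho=\sup_{A\ne H^0}\frac{\mathbb E\|H-A\|_F^2}{\|H^0-A\|_F^2}.$$
As competitors we allow all *curvature estimators*. These observe values $u^TAu$ along directions chosen randomly and adaptively, and may return any measurable function of the whole history.

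**Theorem 3 (Accuracy before termination):**

a) Every curvature estimator that uses $r$ directions has $\rho\ge1-r/N$. If its directions form $k$ bases, then
$$\rho\ge1-\frac{2k}{d+2}.$$

b) Let the bases $U_1,\dots,U_R$ form an exact schedule, and let $Q$ be a Haar orthogonal matrix. For $1\le k\le R$, the update (1) along $QU_1,\dots,QU_k$ has
$$\rho\le\frac{2(R-k)}{d+2}.$$

c) The update (1) along $k\ge1$ independent Haar bases has
$$\rho=\Big(1-\frac2{d+2}\Big)^k.$$

For powers of four, $R=d/2+1$ and the bounds in a) and b) coincide. The update (1) is then minimax after every round among all estimators that use bases. In other dimensions, Theorem 2 makes the two bounds differ by $O(d^{-19/59})$.

*Corollary 1 (Number of directions for a given accuracy):* Uniformly in $\epsilon\in[0,1)$, the least number of directions for which $\rho\le\epsilon^2$ is achievable equals
$$(1-\epsilon^2)\frac{d^2}2+O\big(d^{99/59}\big),$$
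both for the update (1) and for arbitrary curvature estimators. Along independent Haar bases, (1) needs at least $d^2\ln(1/\epsilon)$ directions.

*Proof:* Part a) gives $r\ge(1-\epsilon^2)N$. In b), take $R=W(d)$ and $k=\lceil R-\epsilon^2(d+2)/2\rceil$, which is positive by Theorem 1. In c), use $\ln(1+2/d)\le2/d$. ■

*Remark 2 (The random benchmark):* We compare with the exact rate in c) because the factor $\sqrt{1-3/(d(d+2))}$ of [2, Lemma 1] can fail for indefinite errors. Take $d=2$, $S=\mathrm{diag}(1,-1)/\sqrt2$ and $u$ uniform. Then $t=(u^TSu)^2\in[0,1/2]$ has mean $1/4$, and concavity gives $\mathbb E\|P_uS\|_F=\mathbb E\sqrt{1-t}\ge1-(2-\sqrt2)/4>\sqrt{5/8}$. The order of the number of directions in [2] is unaffected.

Exactness does not come at the price of instability.

*Proposition 1 (Perturbed curvatures):* Run (1) along an exact schedule of length $r$ with $b_j=u_j^TAu_j+\xi_j$. Then, for every $H^0$,
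$$\|H^r-A\|_F^2\le\sum_{j=1}^r\xi_j^2. \tag{4}$$
If the $\xi_j$ are centered and uncorrelated with variance $\nu^2$, then $\mathbb E\|H^r-A\|_F^2=N\nu^2$. Under the same noise, every linear unbiased estimator using $r$ fixed directions has mean squared error at least $N^2\nu^2/r$.

The schedules of Theorem 2 are therefore asymptotically optimal in this sense too. For comparison, the minimal stencil computes $A_{ij}$ as the curvature along $(e_i+e_j)/\sqrt2$ minus the average of those along $e_i$ and $e_j$. Its mean squared error is $d\nu^2+\frac32d(d-1)\nu^2$, about three times larger at asymptotically the same cost.

## III. APPLICATION TO FEDERATED LEARNING

### A. PROBLEM FORMULATION

A server minimizes $f=\frac1n\sum_{i=1}^nf_i$, where client $i$ can only evaluate $f_i$. In the protocol of [2], [4], all clients use the same directions. At iteration $k$ they send first and second central differences at $x_k$ with spacing $\mu$. By averaging, the server obtains
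$$b_j=\frac{f(x_k+\mu u_j)-2f(x_k)+f(x_k-\mu u_j)}{\mu^2} \tag{5}$$
and applies (1). The first differences along one basis give a gradient estimate $g_k$. We change only the choice of the bases, so the number of queries and transmitted scalars per basis stays the same.

### B. HESSIAN TRACKING WITH ONE BASIS PER ITERATION

The cheapest version of the protocol uses one basis per iteration and warm-starts the estimator. The Hessian then costs one evaluation beyond the $2d$ used for the gradient.

In this subsection we take the curvatures to be exact. Let $A_k$ be the Hessian at iteration $k$, let $H_k$ be its estimate after the round along $U_k$, and put $\Delta_k=A_k-A_{k-1}$. From (2),
$$H_k-A_k=P_{U_k}\cdots P_{U_1}(H_0-A_0)-\sum_{i=1}^kP_{U_k}\cdots P_{U_i}\Delta_i. \tag{6}$$
If the bases have horizon $W$, every product with at least $W$ factors vanishes. The estimator is thus a deadbeat observer: for $k\ge W$,
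$$\|H_k-A_k\|_F\le\sum_{i=k-W+2}^k\|\Delta_i\|_F,$$
even when the trajectory depends on the estimates. For a stochastic drift we can identify the best possible error. We take the drift to be traceless, since every basis reveals the trace.

**Theorem 4 (Optimal tracking):** Let $H_0=A_0$ be known. Let the $\Delta_k$ be independent, centered, isotropic Gaussian vectors in $\mathcal S_0$ with $\mathbb E\|\Delta_k\|_F^2=\sigma^2$. Write $J_k=\mathbb E\|H_k-A_k\|_F^2$.

a) Every filter that observes the curvatures along one basis per iteration, even an adaptively chosen one, has $J_k\ge\sigma^2d/4$ for $k\ge d/2$.

b) The update (1) along the bases of Theorem 2 has, for all $k$,
$$J_k\le\sigma^2\frac{W(W-1)}{d+2}=\sigma^2\Big(\frac d4+O\big(d^{40/59}\big)\Big).$$
For powers of four, this bound equals $\sigma^2d/4$.

c) The update (1) along independent Haar bases has $J_k\to\sigma^2d/2$.

Part a) covers the Kalman filter with an optimal sensing policy, whose covariance matrix has order $d^4$ entries. The update (1) matches it asymptotically while retaining only $H_k$ from the data.

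### C. DETERMINISTIC ACCURACY FOR CUBIC REGULARIZATION

The convergence proof of the algorithm FedZCR [2, Theorem 2] rests on the conditions of [16],
$$\|H_k-\nabla^2f(x_k)\|\le\alpha\|s_{k-1}\|,\qquad\|g_k-\nabla f(x_k)\|\le\beta\|s_{k-1}\|^2, \tag{7}$$
where $s_{k-1}\neq0$ is the previous step and $\alpha,\beta>0$. In [2], the first condition may fail at each iteration, and the number of directions depends on the accuracy and on the failure probability. With an exact schedule, the incremental estimator inherits the deterministic guarantee of an entry-wise stencil.

*Corollary 2:* Let the second and third derivatives of $f$ be Lipschitz with constants $L_2$ and $L_3$. At iteration $k$, use $W(d)$ consecutive bases from Theorem 2, so that $r=dW(d)$, and choose
$$\mu^2\le\min\Big\{\frac{12\alpha\|s_{k-1}\|}{L_3\sqrt r},\ \frac{6\beta\|s_{k-1}\|^2}{dL_2}\Big\}.$$
Then (7) holds.

*Proof:* By Taylor's formula, (5) differs from $u_j^T\nabla^2f(x_k)u_j$ by at most $\mu^2L_3\int_0^1t(1-t)^2dt=\mu^2L_3/12$. Hence (4) bounds the Hessian error by $\sqrt r\mu^2L_3/12$. The gradient error is at most $dL_2\mu^2/6$ [4, Lemma 1]. ■

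## IV. NUMERICAL VALUES

The table evaluates Theorem 1, the bound (3) and Theorem 3c); it does not report simulations. Lengths are in rounds, and the elementary schedule of Section II-A costs the equivalent of $d$ rounds. The last column is the relative error $\sqrt\rho$ that independent Haar bases still have after the number of rounds in the third column.

| $d$ | Necessary rounds | Sufficient rounds | Construction | Error of random bases |
|---|---|---|---|---|
| 64 | 33 | 33 | complete set | 0.60 |
| 410 | 206 | 304 | $q=16,\ p=27$ | 0.48 |
| 1024 | 513 | 513 | complete set | 0.61 |
| 2000 | 1001 | 1126 | $q=16,\ p=125$ | 0.57 |
| 10000 | 5001 | 5308 | $q=64,\ p=157$ | 0.59 |

The value $d=410$ is the size of the neural network experiment in [2].

## V. CONCLUSION

The incremental Hessian estimator can be made exact with $(1+o(1))d^2/2$ directions in every dimension. It never finishes with fewer than $d(d+2)/2$ fixed directions, and it attains this number precisely along complete sets of real mutually unbiased bases. Our schedules are also asymptotically optimal under early stopping, white noise and random-walk drift.

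We have not determined the second-order term of $r^\star(d)$ for general $d$. It lies between $d$ and $O(d^{99/59})$. By Theorem 1, an exact formula would in particular decide in which dimensions complete real sets exist.

## APPENDIX A
## PROOFS OF SECTION II

### 1) PROOF OF THEOREM 1

*Lower bound.* Given an exact schedule, let $V_0=\mathcal S$ and $V_j=P_{u_j}V_{j-1}$. Call step $j$ *productive* if $u_ju_j^T\in V_{j-1}$, and *idle* otherwise. The dimension of $V_j$ drops by one at a productive step and is unchanged at an idle step. Since $V_r=\{0\}$, there are exactly $r-N$ idle steps.

The first step is productive. Cutting the schedule immediately before each idle step therefore gives $r-N+1$ nonempty *runs*. In each run, all steps after the first are productive.

We claim that the vectors of a run are orthonormal. Suppose the run starts at $s$, contains $j>s$, and $u_s,\dots,u_{j-1}$ are orthonormal. Then $P_{u_{j-1}}\cdots P_{u_s}$ projects onto the orthogonal complement of the matrices $u_iu_i^T$, $s\le i<j$. Hence $V_{j-1}$ is orthogonal to all of them. As $u_ju_j^T\in V_{j-1}$, we get $(u_i^Tu_j)^2=0$, and the claim follows by induction.

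Each run thus has at most $d$ vectors, so $r\le d(r-N+1)$. Equivalently,
$$r\ge\frac{d(N-1)}{d-1}=\frac{d(d+2)}2.$$

*Equality case.* If equality holds, every run has $d$ vectors. The runs are then bases $U_1,\dots,U_R$ with $R=d/2+1$. Put $Y_0=\mathcal S_0$ and $Y_i=P_{U_i}Y_{i-1}\subseteq\mathcal S_0$. We have
$$\dim Y_i=\dim Y_{i-1}-\dim\big(Y_{i-1}\cap\mathcal D(U_i)\big).$$
Since $\dim Y_0=R(d-1)$ and $Y_R=\{0\}$, each drop equals its maximum $d-1$. Hence $\mathcal D(U_i)\subseteq Y_{i-1}$, and $Y_i$ is the orthogonal complement of $\mathcal D(U_i)$ in $Y_{i-1}$. The spaces $\mathcal D(U_i)$ are therefore pairwise orthogonal.

The space $\mathcal D(U)$ is spanned by the matrices $uu^T-I_d/d$ with $u\in U$, and
$$\langle uu^T-I_d/d,\ vv^T-I_d/d\rangle=(u^Tv)^2-1/d.$$
This gives the standard fact that $\mathcal D(U)\perp\mathcal D(U')$ exactly when $U$ and $U'$ are unbiased. So the bases form a complete set.

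Conversely, for a complete set the same fact and a dimension count give the orthogonal decomposition
$$\mathcal S=\mathbb RI_d\oplus\mathcal D(U_1)\oplus\dots\oplus\mathcal D(U_{d/2+1}). \tag{8}$$
Round $i$ deletes the components in $\mathbb RI_d$ and $\mathcal D(U_i)$ and preserves the others. The schedule is thus exact. ■

### 2) PROOF OF LEMMA 1

An update along a vector supported on a block reads and changes only the corresponding principal submatrix $M$ of the error. Apply (8) in dimension $q$. The rounds $K_1,\dots,K_{q/2}$ delete every component of $M$ except the one in $\mathcal D(K_0)$. So a stage acts on each of its blocks by
$$M\mapsto\mathrm{Diag}(M)-\frac{\mathrm{Tr}M}{q}I_q,$$
where $\mathrm{Diag}(M)$ is the diagonal part of $M$. An update along $e_i$ only sets the entry $(i,i)$ to zero.

Consequently, a complete stage zeroes the off-diagonal entries inside its blocks and leaves all other off-diagonal entries unchanged. It also maps matrices with zero diagonal to matrices with zero diagonal.

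By hypothesis, each off-diagonal entry is zeroed by some stage, and it is then zero at the end of every later stage. The diagonal is zeroed by the canonical round, and it too is zero at the end of every later stage. ■

### 3) PROOF OF LEMMA 2

For a fixed slope, the $p$ lines are disjoint, cover $\Omega$, and have at most $q$ points each. Exactly $h$ are discarded. Since $mq\le d$, the other $m$ can be enlarged to disjoint $q$-element sets. Step 4 is thus well defined, and it produces $pq/2$ rounds.

Let $G$ be the graph of the pairs not covered in Step 4. Two points with different first coordinates lie on a common line, so they are covered unless that line is discarded. The line of slope $a$ through $(y,z)$ is discarded exactly when
$$z-ay-a^2\in\Gamma.$$
For each element of $\Gamma$, this is a quadratic equation in $a$. Hence at most $2h$ discarded lines pass through any point. At most $p-1$ other points share its first coordinate. The maximum degree of $G$ is therefore at most $p-1+2h(q-1)$.

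By Vizing's theorem [17], the edges of a simple graph of maximum degree $D$ split into at most $D+1$ matchings. Each matching costs one round, so
$$R\le1+\frac{pq}2+p+2h(q-1),$$
which is (3). Exactness follows from Lemma 1.

Now repeat the schedule periodically. Each stage has at most $q/2$ rounds, so any $R+q/2-1$ consecutive rounds contain a full cyclic shift of the list of stages. This shift is exact by Lemma 1, and adding updates before or after an exact schedule preserves exactness. Using $pq\le d+hq$ and $q\le p$, we obtain $R+q/2-1\le d/2+2p+3hq$. ■

### 4) PROOF OF THEOREM 2

For any $d$, the canonical round and a partition of all pairs into at most $d$ matchings give a horizon at most $d+1$, by Lemma 1. We may therefore assume that $d$ is large.

Baker, Harman and Pintz [18] proved that $[x-x^{21/40},x]$ contains a prime for all large $x$. Hence $[t,t+2t^{21/40}]$ contains a prime for all large $t$. Let $q$ be the largest power of four not exceeding $d^{19/59}$. Put $t=d/q$, so that $d^{40/59}\le t<4d^{40/59}$, and take a prime $p$ in that interval. Then $q\le p$, $d\le qp$, and
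$$p=O\big(d^{40/59}\big),\qquad h\le1+2t^{21/40}=O\big(d^{21/59}\big),\qquad hq=O\big(d^{40/59}\big).$$
Lemma 2 gives the bound on $W(d)$. Together with Theorem 1, it gives the estimate of $r^\star(d)$.

If $d$ is a power of four, repeat a complete set periodically and use Theorem 1.

If $d\ge16$ is a power of two, let $q$ be the largest power of four not exceeding $\sqrt d$, and let $p=d/q$. Then $p$ is a prime power, $q\le p<4\sqrt d$ and $h=0$.

For the last claim we use a consequence of Jia's theorem [19]: for all but $o(x)$ integers $t\in(x,2x]$, the interval $[t,t+t^{0.06}]$ contains a prime. Let $D$ be a large power of two, and let $q$ be the largest power of four not exceeding $D^{0.48}$. As $d$ ranges over $(D,2D]$, the number $t=\lceil d/q\rceil$ takes each integer value in $(D/q,2D/q]$ exactly $q$ times. So for all but $o(D)$ of these dimensions there is a prime $p\in[t,t+t^{0.06}]$. It satisfies $p=O(D^{0.52})$ and $hq=O(D^{0.0312+0.48})$, and Lemma 2 applies. ■

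### 5) TWO AUXILIARY LEMMAS

*Lemma 3:* Let the bases $U_1,\dots,U_R$ form an exact schedule. For $1\le k\le R$, let $T_k$ be the restriction of $P_{U_k}\cdots P_{U_1}$ to $\mathcal S_0$. Then
$$\frac{\|T_k\|_{HS}^2}{N-1}\le\frac{2(R-k)}{d+2}.$$

*Proof:* On $\mathcal S_0$, each further round lowers the rank by at most $d-1$, and $T_R=0$. So $T_k$ has rank at most $(R-k)(d-1)$. Its singular values are at most one, and $(d-1)/(N-1)=2/(d+2)$. ■

The second lemma is a standard tool of information-based complexity [20].

*Lemma 4:* Let $Z$ be a standard Gaussian vector in a Euclidean space. Observe a fixed number of linear functionals of $Z$, each chosen from the previous observations and from randomness independent of $Z$. Let $\mathcal K$ be their common kernel. For any fixed linear map $L$ and any estimate $Y$ computed from these data,
$$\mathbb E\|Y-LZ\|^2\ge\mathbb E\big\|L|_{\mathcal K}\big\|_{HS}^2.$$

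*Proof:* Condition on the independent randomness. Given the past, the next functional is fixed. By induction, the conditional law of $Z$ is a translate of the standard Gaussian law on the current common kernel. The conditional mean minimizes the squared error, and its conditional mean squared error is $\|L|_{\mathcal K}\|_{HS}^2$. ■

### 6) PROOF OF THEOREM 3

a) Take $A=H^0+Z$ with $Z$ standard Gaussian in $\mathcal S$. The common kernel has dimension at least $N-r$, so Lemma 4 gives
$$\rho N=\rho\,\mathbb E\|Z\|_F^2\ge\mathbb E\|H-A\|_F^2\ge N-r.$$
For $k$ bases, take $Z$ standard Gaussian in $\mathcal S_0$. Each basis imposes $d-1$ linear conditions on this space, so $\rho(N-1)\ge N-1-k(d-1)$.

b) Let $S$ be the traceless part of $H^0-A$. The first round deletes the multiple of $I_d$, so the error after $k$ rounds is $Q\,T_k(Q^TSQ)\,Q^T$.

The second-moment operator of $Q^TSQ$ on $\mathcal S_0$ is self-adjoint and commutes with orthogonal conjugations. These act irreducibly on $\mathcal S_0$, so the operator is a multiple of the identity. Its trace is $\|S\|_F^2$. Thus, for every linear map $T$ on $\mathcal S_0$,
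$$\mathbb E\|T(Q^TSQ)\|_F^2=\frac{\|T\|_{HS}^2}{N-1}\|S\|_F^2. \tag{9}$$
Now apply Lemma 3 and $\|S\|_F\le\|H^0-A\|_F$.

c) On $\mathcal S_0$, one round is an orthogonal projection of rank $N-d$. By (9), each independent Haar round multiplies the mean squared traceless error by $(N-d)/(N-1)=d/(d+2)$. The supremum defining $\rho$ is attained when $H^0-A$ is traceless. ■

### 7) PROOF OF PROPOSITION 1

The error now satisfies
$$E^j=P_{u_j}E^{j-1}+\xi_ju_ju_j^T,$$
and the two terms are orthogonal. For given $\xi_1,\dots,\xi_r$, exactness implies that $E^r$ does not depend on $E^0$. We may therefore choose $E^0$ freely.

Taking $E^0=0$ and iterating $\|E^j\|_F^2\le\|E^{j-1}\|_F^2+\xi_j^2$ proves (4).

For the second claim, take $E^0$ centered, independent of the noise, with covariance $\nu^2\mathrm{Id}$ on $\mathcal S$. The matrix $E^{j-1}$ is linear in $E^0,\xi_1,\dots,\xi_{j-1}$, so it is uncorrelated with $\xi_j$. By induction, $E^j$ has covariance $\nu^2P_{u_j}+\nu^2(\mathrm{Id}-P_{u_j})=\nu^2\mathrm{Id}$, whose trace is $N\nu^2$.

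Finally, for any $r$ directions the operator $F=\sum_j(\mathrm{Id}-P_{u_j})$ has trace $r$, and it is invertible if a linear unbiased estimator exists. By the Gauss–Markov theorem and the Cauchy–Schwarz inequality, the mean squared error of such an estimator is at least $\nu^2\mathrm{Tr}(F^{-1})\ge\nu^2N^2/r$. ■

## APPENDIX B
## PROOF OF THEOREM 4

a) Apply Lemma 4 to the tuple $(\Delta_1,\dots,\Delta_k)\in\mathcal S_0^k$, whose coordinates have variance $\sigma^2/(N-1)$. Let $L$ be the sum of the $k$ components.

For the realized bases, let $\mathcal K_i$ consist of the tuples that vanish outside position $i$ and whose $i$-th component is orthogonal to $\mathcal D(U_i),\dots,\mathcal D(U_k)$. Observations before iteration $i$ do not involve $\Delta_i$, so $\mathcal K_i\subseteq\mathcal K$. The spaces $\mathcal K_i$ are mutually orthogonal, $L$ is an isometry on each, and
$$\dim\mathcal K_i\ge N-1-(k-i+1)(d-1).$$
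Hence $\|L|_{\mathcal K}\|_{HS}^2\ge\sum_i\dim\mathcal K_i$, and
$$J_k\ge\sigma^2\sum_{j=1}^k\max\Big\{0,\ 1-\frac{2j}{d+2}\Big\}.$$
For $k\ge d/2$, the sum equals $d/4$ if $d$ is even, and $(d+1)^2/(4(d+2))>d/4$ if $d$ is odd.

b) The first term of (6) is zero, and the others are independent and centered. By isotropy,
$$J_k=\frac{\sigma^2}{N-1}\sum_{j=1}^k\big\|(P_{U_k}\cdots P_{U_{k-j+1}})|_{\mathcal S_0}\big\|_{HS}^2. \tag{10}$$
Terms with $j\ge W$ vanish. For $j<W$, the $j$ bases involved are the beginning of an exact schedule of $W$ rounds. Lemma 3 gives
$$J_k\le\sigma^2\sum_{j=1}^{W-1}\frac{2(W-j)}{d+2}=\sigma^2\frac{W(W-1)}{d+2}.$$

c) Identity (10) holds conditionally on the bases. Averaging as in the proof of Theorem 3c) gives $J_k=\sigma^2\sum_{j=1}^k(d/(d+2))^j$, which tends to $\sigma^2d/2$. ■
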